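# Conformal Information with Diminishing Returns Is Shannon Information up to the Sharp Factor 1.846…

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang and Bates (2026) express Shannon mutual information as the uniform average of conformal mutual informations $I_\lambda$, and relate the members near a calibrated threshold to the shrinkage of prediction sets. This suggests selecting features greedily with an average that favors those thresholds. We determine how far such reweighting can go without losing diminishing returns, the property behind the standard guarantee for greedy selection. We first characterize all mixtures $I_w=\int I_\lambda\,w(d\lambda)$ that are submodular on conditionally independent features. The criterion is a bin-packing inequality, and Shannon information is not its only solution. We then prove that every solution, suitably scaled, satisfies $c_*I\le I_w\le I$, where $c_*=0.5416\ldots$ The constant is optimal, and an extremal weight is given explicitly by the Gaussian Mills ratio. Finally, if diminishing returns may fail by a factor $R$, the largest possible contrast between the weights of small thresholds is asymptotically $(\sqrt R+\sqrt{R-1})^2$.

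## 1 Introduction

One way to value a feature is by how much it shrinks conformal prediction sets. Zhang and Bates (2026) support this idea with a family of decision-theoretic information measures $I_\lambda$, indexed by a probability threshold. Each member is non-negative and obeys data processing. Two members bracket the set-size reduction up to error terms, and the integral of the family is Shannon mutual information $I$. In their greedy selection experiments, set-size reduction and $I$ choose different features.

Shannon information has a further property that matters for this use. When features are independent given the label, observing one never increases the information in another. Information is then a submodular set function, so greedy selection achieves a $1-1/e$ fraction of the optimum (Nemhauser et al., 1978; Krause and Guestrin, 2005). It is natural to ask whether some mixture of the $I_\lambda$ keeps this property while concentrating on the thresholds of interest. Chen and Waggoner (2017) showed that the quadratic score lacks the property and remarked that it appears special to the logarithmic score. To our knowledge, neither a characterization nor a quantitative form of that remark is known.

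We make three contributions: (i) we characterize the mixtures with diminishing returns, assuming no regularity of the mixing measure; (ii) we prove that all of them lie within a factor $1.846\ldots$ of Shannon information, and construct one that attains this factor; and (iii) we find the sharp asymptotic trade-off when the property is only required approximately. The results cover every concave entropy that is a sum of one function over the class probabilities.

## 2 Preliminaries

The label $Y$ takes values in $\{1,\dots,K\}$, and $\mathcal P_K$ denotes the open probability simplex. Features take finitely many values. Except in the example below, joint distributions are strictly positive. For bounded weights, the resulting inequalities extend by continuity to distributions with zeros.

**Conformal information.** Following Zhang and Bates (2026), the conformal entropy is the Bayes risk of a set $\Gamma$ under the loss $|\Gamma|+\lambda^{-1}\mathbf 1(Y\notin\Gamma)$. Explicitly,

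$$H_\lambda(Y\mid X)=\mathbb E\sum_y\min\{1,\,p(y\mid X)/\lambda\},\qquad I_\lambda(X;Y\mid Z)=H_\lambda(Y\mid Z)-H_\lambda(Y\mid X,Z).$$

**Mixtures.** A *weight* is a nonzero, non-negative, locally finite measure $w$ on $(0,1)$. When it has a density, we also call the density $w$. Set $I_w=\int I_\lambda\,w(d\lambda)$. If $F$ is convex with distributional second derivative $w(d\lambda)/\lambda$, then

$$I_w(X;Y)=\sum_y\big[\mathbb E\,F(p(y\mid X))-F(p(y))\big].\tag{1}$$

This follows from $\min\{1,t/\lambda\}=t/\lambda-(t-\lambda)_+/\lambda$. Mixtures are therefore exactly the information gains of the entropies $-\sum_yF(p_y)$ with $F$ convex and not affine. Shannon entropy has $w=1$, the Gini index has $w=2\lambda$, and Tsallis entropy of order $q>0$ has $w=q\lambda^{q-1}$.

*Example.* Set-size reduction can have strongly increasing returns. Fix $\alpha<1/2$ and a large $N$. Take two labels $+$ and $-$ of mass $1/2-\alpha$ each, and $N$ rare labels of mass $2\alpha/N$ each. Two features both equal $Y$ when $Y=\pm$, and are independent fair signs otherwise. The smallest randomized set with coverage $1-\alpha$ has expected size $2+N/2$ with no feature, and $1+N/2$ with either one. With both, report their common value if they agree and the rare labels if they do not. This has coverage $1-\alpha$ and expected size $1-\alpha+\alpha N$. Each feature saves one label, while the pair saves more than $(1/2-\alpha)N$.

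## 3 Diminishing Returns for Conformal Mixtures

We state the characterization, then the sharp comparison with Shannon information, and then its approximate version. Appendix A contains the proofs.

### 3.1 Characterization of the admissible weights

**Definition 1 (Synergy ratio).** Let $R(w)\in[1,\infty]$ be the least $R$ such that

$$I_w(X;Y\mid Z)\le R\,I_w(X;Y)$$

for every $K$ and all $X,Z$ that are independent given $Y$. The weight has *diminishing returns* if $R(w)=1$.

Diminishing returns is the same as the subadditivity $I_w(X,Z;Y)\le I_w(X;Y)+I_w(Z;Y)$ for such pairs. By conditioning, it is also equivalent to submodularity of $S\mapsto I_w(X_S;Y)$ for every family of conditionally independent features.

We borrow a term from bin packing. A measurable function $B$ on $(0,1)$ is *dual feasible* if there is a set $\mathcal T$ of full measure such that, for every $n$,

$$t_1,\dots,t_n\in\mathcal T,\quad\sum_it_i\le1\quad\Longrightarrow\quad\sum_iB(t_i)\le1.$$

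For a convex function $\psi$, define almost everywhere

$$B_\psi(t)=\sup_{a\in\mathbb R}\big\{2a\psi'(t)-\tfrac12a^2\psi''(t)\big\}-\psi(t).\tag{2}$$

Where $\psi''>0$, this equals $2\psi'^2/\psi''-\psi$.

**Theorem 1 (Characterization).** *A weight has diminishing returns if and only if a positive multiple of it has density $1-\psi(\lambda)/\lambda$, where $\psi$ is convex, $\psi(\lambda)/\lambda\to0$ as $\lambda\to0$, and $B_\psi$ is dual feasible.*

Such a density is continuous and non-increasing. We call it *normalized* when $w(0+)=1$.

The theorem excludes every single $I_\lambda$, every weight that vanishes near zero, and every Tsallis order $q\ne1$. It does leave room beyond Shannon information. For $w=1-c\lambda$ with $0<c\le1$, we have $B_\psi(t)=3ct^2$, so diminishing returns holds exactly when $c\le1/3$.

### 3.2 Sharp comparison with Shannon information

Let $\varphi$ be the standard normal density and $\bar\Phi$ its upper tail. Let $z_0=0.6120\ldots$ be the positive solution of $\varphi(z)=2z\bar\Phi(z)$.

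**Definition 2 (Gaussian weight).** For $\lambda\in(0,1]$, let $z=z(\lambda)$ solve $\bar\Phi(z)=\lambda\bar\Phi(z_0)$. Define

$$w_*(\lambda)=2-\frac{\varphi(z)}{z\bar\Phi(z)},\qquad c_*=w_*(1/2)=0.5416\ldots$$

The function $w_*$ decreases from $w_*(0+)=1$ to $w_*(1)=0$.

**Theorem 2 (Sharp sandwich bound).** *Every normalized weight with diminishing returns satisfies*

$$w_*(\lambda)\le w(\lambda)\le1\qquad\text{for }0<\lambda\le1/2,\tag{3}$$

*and, for all $X,Y,Z$ with any dependence structure,*

$$c_*\,I(X;Y\mid Z)\le I_w(X;Y\mid Z)\le I(X;Y\mid Z).\tag{4}$$

*The weight $w_*$ has diminishing returns, and $I_{w_*}/I$ has infimum $c_*$ and supremum $1$.*

Both envelopes in (3) are thus admissible weights. Since $1-w_*(\lambda)\sim1/(2\ln(1/\lambda))$ as $\lambda\to0$, admissible weights are asymptotically uniform over small thresholds, and this rate is exact.

**Corollary 1 (Ranking reversals).** *If $I(X_1;Y\mid Z)>c_*^{-1}I(X_2;Y\mid Z)$, then every mixture with diminishing returns ranks $X_1$ above $X_2$. The factor $c_*^{-1}=1.846\ldots$ cannot be reduced, even in problems with four classes.*

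### 3.3 Extension to approximate diminishing returns

A finite ratio $R$ still gives greedy selection the guarantee $1-e^{-1/R}$, by the argument of Das and Kempe (2011). To measure how much concentration this relaxation permits, define

$$\Omega_R(\lambda)=\sup\{w(b)/w(a):\ 0<a,b\le\lambda,\ R(w)\le R\},$$

where $w$ ranges over positive continuous densities.

**Theorem 3 (Contrast and synergy).** *For every $R\ge1$, we have $\Omega_R(1/4)\le16R$ and*

$$\lim_{\lambda\to0}\Omega_R(\lambda)=\big(\sqrt R+\sqrt{R-1}\big)^2.$$

Asymptotically, valuing one small threshold $D$ times as much as another therefore costs a synergy ratio of exactly $(D+1)^2/(4D)$. The weights $1+(D-1)\min\{1,b/\lambda\}$ achieve this trade-off as $b\to0$.

## 4 Related Work

Measuring information by a reduction in Bayes risk goes back to DeGroot (1962), and mixture representations of scoring rules to Schervish (1989). The family $I_\lambda$, its uniform integral, and its relation to set size are due to Zhang and Bates (2026), who do not study submodularity.

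The closest earlier results are those of Chen and Waggoner (2017, Section 5.3). They prove that conditionally independent signals are substitutes under the logarithmic score, and give a counterexample for the quadratic score. Theorems 1 and 2 settle the submodularity question for all measures of the form (1). Jiao et al. (2015) single out Shannon information using a different axiom, which concerns sufficient transformations of the label. Diminishing returns does not force uniqueness, but it forces agreement up to a sharp constant. Abin and Gohari (2026) give sufficient conditions for subadditivity of mutual $f$-information under conditionally independent observations. Their measures are built from $f$-divergences and form a different family.

Dependence of information on the prior, and its decomposition into weak signals, are familiar themes in the economics of information costs (Bloedel and Zhong, 2021). Lemma 1 is a reduction of that kind. Dual feasible functions come from bin packing (Lueker, 1983; Fekete and Schepers, 2001), and Lemma 3 is the dual form of the known perfect packability of symmetric and of decreasing densities (see Loulou, 1984). The construction in Theorem 3 uses the Kantorovich inequality as in the classical comparison of ordinary and weighted least squares.

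## 5 Discussion

Non-negativity and data processing hold for every mixture of conformal informations. Requiring subadditivity as well confines the mixture to within a factor $1.846\ldots$ of Shannon information. Within this family, a criterion that strongly favors particular thresholds must give up submodularity, and Theorem 3 says by how much.

**Limitations.** We work with true posteriors and use one weight for all $K$. A fixed $K$ may admit more weights. The results also rely on the form (1). For instance, the entropy $(\sum_y\sqrt{p_y})^2$ has information gain

$$\sum_{y,y'}\sqrt{p_yp_{y'}}\Big(1-\sum_x\sqrt{W(x\mid y)W(x\mid y')}\Big)$$

under a channel $W$. This is concave in $p$, so it has diminishing returns, yet it can be of order $K$.

## A Proofs

We first reduce everything to weak features and prove Theorem 1. We then combine a Green's function with a packing argument to obtain Theorem 2. The proof of Theorem 3 uses only Lemma 1.

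### A.1 Reduction to weak features

Write $J(p,W)$ for $I_w(X;Y)$ when $Y\sim p$ and $X$ is drawn through the channel $W$. If $X$ and $Z$ are independent given $Y$, then $I_w(X;Y\mid Z)=\mathbb E\,J(p(\cdot\mid Z),W)$. Every finite-valued random element of $\mathcal P_K$ with mean $p$ is the posterior of some $Z$. Hence diminishing returns holds if and only if every $J(\cdot,W)$ is concave.

For $v\in\mathbb R^K$, put $u_y=v_y-\langle p,v\rangle$. When $w$ is a density, define

$$Q(p,v)=\sum_yp_yw(p_y)u_y^2,\qquad V(p,v)=\sum_yp_yu_y^2.$$

The channel $W_\epsilon(\pm\mid y)=(1\pm\epsilon v_y)/2$ has posteriors $p_y\pm\epsilon p_yu_y+O(\epsilon^2)$, with mean exactly $p_y$. By (1),

$$2\epsilon^{-2}J(p,W_\epsilon)\to Q(p,v)\tag{5}$$

whenever $F$ has a second-order expansion at each $p_y$ with second derivative $w(p_y)/p_y$.

**Lemma 1 (Local criterion).** *Suppose $w$ has a continuous density.*

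*(a) $R(w)$ is the least $R$ such that $\mathbb E\,Q(P,v)\le R\,Q(\mathbb EP,v)$ for all $K$, $v$, and finite-valued $P\in\mathcal P_K$.*

*(b) If $cV\le Q\le V$ everywhere, then $cI\le I_w\le I$.*

*Proof.* For a positive vector $q$ with sum $|q|$, let $\tilde F(q)=|q|\sum_yF(q_y/|q|)$. Its second derivative in the direction $q\circ v$ (the coordinatewise product) is $|q|\,Q(q/|q|,v)$.

For a channel with $n$ outputs, set

$$\ell_{x,\theta}=1-\theta+\theta nW(x\mid\cdot),\qquad v_{x,\theta}=\frac{nW(x\mid\cdot)-1}{\ell_{x,\theta}}.$$

By homogeneity, $J(p,W)=\frac1n\sum_x[\tilde F(p\circ\ell_{x,1})-\tilde F(p)]$. Expand in $\theta$. The first-order terms sum to zero, leaving

$$J(p,W)=\frac1n\sum_x\int_0^1(1-\theta)\,\langle p,\ell_{x,\theta}\rangle\,Q\Big(\frac{p\circ\ell_{x,\theta}}{\langle p,\ell_{x,\theta}\rangle},v_{x,\theta}\Big)\,d\theta.\tag{6}$$

Comparing (6) with its version for $w=1$, conditionally on each value of $Z$, proves (b).

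In (a), necessity of the inequality follows from (5). For sufficiency, let $p=\mathbb EP$ and fix $\ell=\ell_{x,\theta}$. Reweight the law of $P$ by $\langle P,\ell\rangle/\langle p,\ell\rangle$. Under the new law, $P\circ\ell/\langle P,\ell\rangle$ has mean $p\circ\ell/\langle p,\ell\rangle$. Applying the assumed inequality inside (6) gives $\mathbb E\,J(P,W)\le R\,J(p,W)$. ∎

**Lemma 2 (Automatic regularity).** *A weight with diminishing returns has a continuous density.*

*Proof.* Let $w_0$ be the density of its absolutely continuous part, and define $Q$ using $w_0$. By Lebesgue differentiation of $F'$, (5) holds for almost every $p$. Finite concave functions that converge to finite limits on a dense subset of a relatively open convex set converge locally uniformly to a finite concave function (Rockafellar, 1970, Theorem 10.8). Thus, along $\epsilon=1/j$, the left side of (5) is locally bounded, and $Q(\cdot,v)$ agrees almost everywhere with a continuous function.

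Take $p=(t,1-t)$, $v=(1,0)$, and $c=t(1-t)/4$. The posterior $P_1$ of the first label has $\mathbb E(P_1-t)_+=2c\epsilon$. Therefore

$$\mathbb E(P_1-\lambda)_+-(t-\lambda)_+\ge2c\epsilon-|\lambda-t|,$$

and so $J(p,W_\epsilon)\ge c\epsilon\,w([t-c\epsilon,t+c\epsilon])$. These intervals thus have mass $O(\epsilon)$, locally uniformly in $t$. Hence $w$ is absolutely continuous.

Now take $K=3$. On the plane $\langle p,u\rangle=0$, the coordinates $u_1,u_2,u_3$ are pairwise non-proportional, so their squares form a basis of the quadratic forms. The coefficient $p_1w_0(p_1)$ is therefore a linear function of the form $Q(p,\cdot)$, with coefficients continuous in $p$. It follows that $w_0$ has a continuous version. ∎

### A.2 Theorem 1: Characterization

*Necessity.* By Lemmas 1 and 2, $w$ is continuous and every $Q(\cdot,v)$ is concave. We have

$$Q\big((t,t,1-2t),(1,-1,0)\big)=2tw(t).$$

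So $tw(t)$ is concave and non-negative on $(0,1/2)$, and $w$ is non-increasing there.

Next take $p=(\frac14,\frac14,\frac1{2N},\dots,\frac1{2N})$ and $v=(1,-1,0,\dots,0)$. The point $p$ is the midpoint of the two points obtained by replacing its first two coordinates with $(\frac38,\frac18)$ and $(\frac18,\frac38)$. At each of these, $Q\ge w(\frac1{2N})/32$, while $Q(p,v)=w(\frac14)/2$. Concavity gives $w(0+)\le16w(\frac14)<\infty$.

Put $\psi(t)=t\,(w(0+)-w(t))$. In a problem with $n+2$ labels, split each of the last two into $N$ equal labels with the same value of $v$. Letting $N\to\infty$ shows that

$$p\mapsto w(0+)V(p,v)-\sum_{y\le n}\psi(p_y)u_y^2\tag{7}$$

is concave on $\mathcal P_{n+2}$.

Given $t_1,\dots,t_n>0$ with sum $\sigma<1$, choose

$$p=\Big(t_1,\dots,t_n,\frac{1-\sigma}2,\frac{1-\sigma}2\Big),\qquad v=\Big(1,\dots,1,0,-\frac{2\sigma}{1-\sigma}\Big),$$

so that $\langle p,v\rangle=0$. For any reals $a_1,\dots,a_n,m$, the last two coordinates of $h=(a_1,\dots,a_n,\cdot,\cdot)$ can be chosen so that $\sum_yh_y=0$ and $\langle h,v\rangle=m$. Along $p+\theta h$, the function (7) is an affine function of $\theta$ plus

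$$-w(0+)m^2\theta^2-\sum_{y\le n}\psi(t_y+\theta a_y)(1-\theta m)^2.\tag{8}$$

Taking $n=1$ and $m=0$ shows that $\psi$ is convex on $(0,1)$. Since $\psi(t)/t\to0$, we get $\psi\ge0$, that is, $w\le w(0+)$. Hence $w(0+)>0$, and we rescale it to $1$.

Now take $m=1$ and points $t_y$ where $\psi$ has a second-order expansion. The coefficient of $\theta^2$ in (8) is non-positive, so

$$\sum_{y\le n}\big[2a_y\psi'(t_y)-\tfrac12a_y^2\psi''(t_y)-\psi(t_y)\big]\le1.$$

Maximizing over the $a_y$ gives $\sum_yB_\psi(t_y)\le1$ when $\sigma<1$. In particular, $-1\le B_\psi\le1$ almost everywhere. Let $\mathcal T$ consist of those expansion points that are also Lebesgue points of $B_\psi$. Each $t\in\mathcal T$ can be approached from the left within $\mathcal T$ so that $B_\psi$ converges to $B_\psi(t)$. This extends the inequality to $\sigma=1$.

*Sufficiency.* Here $Q=V-\sum_y\psi(p_y)u_y^2$. Restrict $Q(\cdot,v)$ to a segment whose direction $h$ has no zero coordinate. Put $m=\langle h,v\rangle$ and $a_y=h_yu_y$. The distributional second derivative has non-positive singular part, because $\psi$ is convex. Its density satisfies, almost everywhere,

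$$-2m^2-\sum_y\big[a_y^2\psi''(p_y)-4ma_y\psi'(p_y)+2m^2\psi(p_y)\big]\le-2m^2\Big(1-\sum_yB_\psi(p_y)\Big)\le0.$$

So $Q(\cdot,v)$ is concave on these segments, and on all segments by continuity. Lemma 1(a) completes the proof. ∎

### A.3 Comparison with the Gaussian weight

#### A.3.1 A packing inequality

**Lemma 3 (Packing).** *Let $B$ be essentially bounded and dual feasible. Let $\mu\ge0$ be integrable on $(0,1)$, and suppose $\nu(x)=\mu(x)-\mu(1-x)$ is non-negative and non-increasing on $(0,1/2)$. Then $\int_0^1(B(t)-t)\mu(t)\,dt\le0$.*

*Proof.* Put $d(t)=B(t)-t$. For an integer $k\ge1$, apply dual feasibility to $k$ copies each of $x$ and $1/k-x$. This gives

$$d(x)+d(1/k-x)\le0\quad\text{for almost every }x\in(0,1/k).\tag{9}$$

For $0<b\le1/2$, let $k=\lfloor1/b\rfloor$ and $b'=1/k-b\in[0,b/2]$. The map $x\mapsto1/k-x$ preserves $(b',b)$, so $\int_{b'}^bd\le0$. Iterating gives $\int_0^bd\le0$. Since $\nu$ is a mixture of indicators of such intervals $(0,b)$, we obtain $\int_0^{1/2}d(x)\nu(x)\,dx\le0$. The rest of the integral is $\int_0^{1/2}[d(x)+d(1-x)]\mu(1-x)\,dx$, which is non-positive by (9) with $k=1$. ∎

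#### A.3.2 Admissibility of the Gaussian weight

Let $T_j(z)=\int_z^\infty(x-z)^j\varphi(x)\,dx$, so that $T_0=\bar\Phi$. We use the standard identities

$$T_1=\varphi-zT_0,\qquad T_{j+1}=jT_{j-1}-zT_j,\qquad\frac{dT_j}{dz}=-jT_{j-1}\qquad(j\ge1)$$

and, for $z>0$,

$$\frac{z^{j+1}T_j}{\varphi}=\int_0^\infty x^je^{-x-x^2/(2z^2)}\,dx.\tag{10}$$

By (10), $zT_0/\varphi$ increases from $0$ to $1$. Thus $z_0$ is unique and $w_*$ decreases from $1$ to $0$. Also $1-w_*=T_1/(zT_0)\sim z^{-2}$, which gives the rate stated after Theorem 2.

Put $\tau=T_0(z_0)$, and let $z=z(t)$ solve $T_0(z)=\tau t$. Primes denote derivatives in $t$, so $z'=-\tau/\varphi$. Define $\psi_*(t)=t(1-w_*(t))$ and $\eta=t+\psi_*=\varphi/(\tau z)$. Then

$$\psi_*'=z^{-2},\qquad\psi_*''=\frac2{z^4\eta}>0,\qquad B_{\psi_*}(t)=\eta-\psi_*=t.\tag{11}$$

The identity function is dual feasible, so $w_*$ has diminishing returns by Theorem 1.

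#### A.3.3 A Green's function bound

Let $\kappa=(1+z_0^2)/T_2(z_0)$, and define the following functions of $t$:

$$e_0=\frac{T_2}{z^2},\qquad e_1=\frac{1+z^2-\kappa T_2}{z^2},\qquad A_i=\frac{z^2e_i}{\varphi^2}\quad(i=0,1).$$

They are positive on $(0,1)$, and $e_1(1)=0$. For $s\in(0,1)$, set

$$\mu_s(t)=\begin{cases}e_1(s)A_0(t),&t\le s,\\ e_0(s)A_1(t),&t\ge s.\end{cases}$$

This function is continuous. It is integrable because $A_0\,|dt|=T_2/(\tau\varphi)\,|dz|$ and $T_2/\varphi\le2z^{-3}$.

**Lemma 4 (Comparison).** *If $w=1-\psi(t)/t$ is a normalized weight with diminishing returns, then for every $s\in(0,1)$,*

$$\psi(s)-\psi_*(s)\le\tau\int_0^1(B_\psi(t)-t)\,\mu_s(t)\,dt.$$

*Proof.* Define $\mathcal L\delta=(\frac12z^4\delta')'+\delta/\eta^2$. With $a=z^2\eta$, we have

$$\eta^2\mathcal L\delta=\tfrac12a^2\delta''-2a\delta'+\delta.$$

By (2) and convexity, $\eta^2\mathcal L\psi\ge-B_\psi$ as measures. By (11), $\eta^2\mathcal L\psi_*=-t$. Thus $\delta=\psi-\psi_*$ satisfies

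$$\mathcal L\delta\ge(t-B_\psi)/\eta^2.\tag{12}$$

Direct differentiation gives

$$\tfrac12z^4e_0'=\frac{\tau zT_0}\varphi,\qquad\tfrac12z^4e_1'=\frac{\tau z(1-\kappa T_0)}\varphi.\tag{13}$$

It follows that $\mathcal Le_0=\mathcal Le_1=0$ and $\frac12z^4(e_0'e_1-e_0e_1')=\tau$. Moreover, $\kappa\tau=(1+z_0^2)/(1-z_0^2)>2$, so

$$e_1'<0\quad\text{on }[1/2,1].\tag{14}$$

Let $G(t)=e_0(\min\{s,t\})\,e_1(\max\{s,t\})$, so that $G/\eta^2=\tau^2\mu_s$. For points $t_0<s<t_1$ where $\psi$ is differentiable, two integrations by parts give

$$\int_{t_0}^{t_1}G\,\mathcal L\delta=\Big[\tfrac12z^4(G\delta'-G'\delta)\Big]_{t_0}^{t_1}-\tau\delta(s).\tag{15}$$

As $t_0\to0$, the boundary term vanishes. Indeed, $z^4e_0\to0$ and $\delta\to0$, while $\delta'$ and $z^4e_0'$ stay bounded.

As $t_1\to1$, we have $G\delta'\to0$, since $G=O(1-t)$ and $0\le(1-t)\psi'(t)\le\psi(1-)-\psi(t)$. Non-negativity of $w$ gives $\psi(1-)\le1=\psi_*(1)$. With (14), this shows that $-G'\delta$ has a non-positive limit.

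Combining (12) and (15) yields $\tau\delta(s)\le\tau^2\int(B_\psi-t)\mu_s$. ∎

#### A.3.4 Gaussian estimates

The remaining numerical input consists of normal distribution values at five points. Write $\chi(z)=z\varphi T_2/T_0^2$. The entries below are rounded, and every comparison we make has a margin exceeding the rounding error. They give $\kappa\approx8.13$.

| $z$ | $\varphi$ | $T_0$ | $T_1$ | $T_2$ | $\chi$ | $1-T_0/\tau$ |
|---|---|---|---|---|---|---|
| $z_0$ | .33081 | .27027 | .16540 | .16904 | .469 | 0 |
| 1 | .24197 | .15866 | .08332 | .07534 | .724 | .413 |
| 1.1 | .21785 | .13567 | .06862 | .06018 | .784 | .498 |
| 1.2 | .19419 | .11507 | .05610 | .04775 | .840 | .574 |
| 1.6 | .11092 | .05480 | .02324 | .01761 | 1.041 | .797 |

In particular, $t\le1/2$ implies $z(t)>1.1$.

**Lemma 5 (The Green's functions can be packed).** *Let $0<s\le1/2$ and $0\le\beta\le s^2/(1-s)^2$. Then $\mu=\mu_s+\beta\mu_{1-s}$ satisfies the hypotheses of Lemma 3.*

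*Proof.* The function $\nu(x)=\mu(x)-\mu(1-x)$ is continuous and vanishes at $1/2$. It therefore suffices to show that $\mu'(x)+\mu'(1-x)\le0$ for $x\in(0,1/2)\setminus\{s\}$.

We have $A_0'=\tau b_0(z)$ and $A_1'\le-\tau b_1(z)$, where

$$b_0=\frac{2(T_1-zT_2)}{\varphi^3},\qquad b_1=\frac{2z(2+z^2-\kappa T_2)}{\varphi^3}.$$

The inequality for $A_1'$ drops the negative term $-2\tau\kappa T_1/\varphi^3$. The function $b_1$ is positive and increasing for $z\ge z_0$. The function $b_0$ is decreasing, because

$$\frac{db_0}{dz}=\frac{2[4zT_1-(2+3z^2)T_2]}{\varphi^3}=-\frac{2\,(2T_4-4zT_3+3z^2T_2)}{3\varphi^3}$$

and the polynomial $2r^2-4zr+3z^2$ is positive. The table gives

$$b_0(z_0)<3.5,\quad b_0(1.1)<0.5,\quad b_0(1.2)<0,\quad b_1(z_0)>33,\quad b_1(1.1)>570.$$

*Case $x<s$.* For $r\in\{s,1-s\}$ we have $x<r<1-x$, so

$$\mu_r'(x)+\mu_r'(1-x)\le\tau\,[e_1(r)\,b_0(z(x))-33\,e_0(r)].$$

This is negative if $z(x)\ge1.2$. Otherwise $z(r)<1.2$, and $e_1(r)/e_0(r)\le2.44/T_2(1.2)<52$. Since $b_0(z(x))<0.5$, the expression is again negative.

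*Case $s<x<1/2$.* Both $x$ and $1-x$ lie in $(s,1-s)$, so

$$\mu'(x)+\mu'(1-x)\le\tau\,[4\beta\,e_1(1-s)-570\,e_0(s)].$$

By (14), $e_1(1-s)\le e_1(1/2)<2$. Also $\beta\le4s^2$, so the first term in brackets is at most $32s^2$.

By (10), $z^2T_2/T_0$ is the second moment of the density proportional to $e^{-r-r^2/(2z^2)}$ on $r>0$. These densities increase with $z$ in likelihood-ratio order. Hence this moment is increasing in $z$, and the table shows that it exceeds $1/2$ for $z\ge1.1$. In addition, $z^4T_0\le z^3\varphi\le3^{3/2}\varphi(\sqrt3)<1/2$. At $z=z(s)$ we conclude that

$$\frac{e_0(s)}{s^2}=\tau^2\,\frac{z^2T_2/T_0}{z^4T_0}>\tau^2>0.07.$$

Since $570\cdot0.07>32$, the claim follows. ∎

**Lemma 6 (The balanced binary prior is extremal).** *For $0<s<1$, we have $(1-s)w_*(s)+s\,w_*(1-s)\ge c_*$.*

*Proof.* Let $g(t)=(1-t)\psi_*(t)/t$. The left side equals $1-g(s)-g(1-s)$ and takes the value $c_*$ at $s=1/2$. It is enough to prove that $g$ is concave. From (11) and $(\psi_*/t)'=\tau T_2/(z^2T_0^2)$,

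$$t\,g''=(1-t)\psi_*''-2(\psi_*/t)'=\frac{2\tau}{z^3\varphi}\big(1-t-\chi(z)\big).$$

Put $r_j=T_j/T_{j-1}$. The recurrence gives $r_j=j/(z+r_{j+1})$, and Cauchy–Schwarz gives $r_j\le r_{j+1}$. Thus $r_3\le3r_1$ and $r_1<1/z$, so

$$\frac{d\ln\chi}{dz}=\frac1z+2r_1-r_3>0.$$

Both $\chi$ and $1-t=1-T_0/\tau$ therefore increase with $z$. In the table, each value of $\chi$ exceeds the value of $1-T_0/\tau$ in the next row, and the last value exceeds $1$. Hence $\chi>1-t$ for all $z\ge z_0$. ∎

### A.4 Theorem 2: Sharp sandwich bound

Let $w=1-\psi(t)/t$ be normalized with diminishing returns. By Theorem 1, $w$ is non-increasing and at most $1$. Lemmas 3–5 give

$$\psi(s)+\beta\psi(1-s)\le\psi_*(s)+\beta\psi_*(1-s)\qquad\text{for }s\le\tfrac12,\ \ 0\le\beta\le\frac{s^2}{(1-s)^2}.$$

Taking $\beta=0$ proves (3). Taking the largest $\beta$, multiplying by $(1-s)/s$, and applying Lemma 6 gives

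$$(1-s)w(s)+s\,w(1-s)\ge(1-s)w_*(s)+s\,w_*(1-s)\ge c_*.\tag{16}$$

We now show that $Q\ge c_*V$. If every $p_y\le1/2$, this follows from (3). Otherwise, say $p_1=1-s>1/2$. Since $\sum_yp_yu_y=0$, Cauchy–Schwarz gives $(p_1u_1)^2\le s(V-p_1u_1^2)$, that is, $p_1u_1^2\le sV$. Every other label has $w(p_y)\ge w(s)\ge w(1-s)$. By (16),

$$Q\ge[s\,w(1-s)+(1-s)w(s)]\,V\ge c_*V.$$

Since also $Q\le V$, Lemma 1(b) proves (4).

Section A.3.2 shows that $w_*$ has diminishing returns. For the uniform prior on $K$ labels and non-constant $v$, (5) gives $I_{w_*}/I\to w_*(1/K)$ as $\epsilon\to0$. This equals $c_*$ for $K=2$ and tends to $1$ as $K\to\infty$. ∎

### A.5 Corollary 1: Ranking reversals

The first claim follows from (4). For the second, fix $0<C<C'<1/c_*$ and take $p=(\frac12-b,\frac12-b,b,b)$. Let $v^{(1)}$ and $v^{(2)}$ be multiples of $(1,-1,0,0)$ and $(0,0,1,-1)$, scaled so that $V(p,v^{(1)})=C'$ and $V(p,v^{(2)})=1$. Draw $X_i$ through the weak channel associated with $v^{(i)}$. By (5), as $\epsilon\to0$,

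$$\frac{I(X_1;Y)}{I(X_2;Y)}\to C'>C,\qquad\frac{I_{w_*}(X_1;Y)}{I_{w_*}(X_2;Y)}\to C'\,\frac{w_*(1/2-b)}{w_*(b)}.$$

The second limit is below $1$ for small $b$. ∎

### A.6 Theorem 3: Contrast and synergy

Both upper bounds use the following test. Give the labels signs $\sigma_y\in\{-1,0,1\}$ with $\langle p,\sigma\rangle=0$. For $0<\theta<1$, the distributions $p^\pm=p\circ(1\pm\theta\sigma)$ have midpoint $p$. If $R(w)\le R$, Lemma 1(a) gives

$$\tfrac12\big[Q(p^+,v)+Q(p^-,v)\big]\le R\,Q(p,v).\tag{17}$$

*The bound $16R$.* Let $a,b\le1/4$. Choose an even number of labels of mass $a$, with total mass $m_1\in(1/4,1/2]$, and give half of them each sign $\pm1$. Choose labels of mass $b$ with total mass $m_2\in[1/4,1/2)$, and one more label for the remaining mass. These all get sign $0$. With $v=\sigma$, we have

$$Q(p,v)=m_1w(a),\qquad Q(p^\pm,v)\ge m_2\,w(b)\,\theta^2m_1^2.$$

Letting $\theta\to1$ in (17) gives $w(b)\le16R\,w(a)$.

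*The sharp upper bound.* Fix an integer $n\ge1$. Put $\gamma=(16R)^{1/n}$ and $\epsilon=2^n\lambda$, and suppose $\epsilon\le1/4$. Let $L_j$ be the infimum of $w$ on $(0,2^j\lambda]$. The preceding bound gives $L_0\le16R\,L_n$, so $L_j\le\gamma L_{j+1}$ for some $j<n$.

Rescale $w$ so that $L_j=1$, and let $D$ be its supremum on $(0,\lambda]$. Then $1\le D\le16R$, and every ratio of values of $w$ on $(0,\lambda]$ is at most $D$. Choose $a\le2^j\lambda$ and $b\le\lambda$ such that

$$w(a)\le\gamma,\qquad w(b)\ge D/\gamma.$$

By construction, we also have $w(2a)\ge1/\gamma$ and $w(b/2)\le D$.

Form two groups of labels, with individual masses $a$ and $b/2$ respectively. In each group, use the largest even number of labels whose total mass is below $1/2$, and split the signs $\pm1$ evenly. Each group has mass $1/2-O(\epsilon)$. A final label of sign $0$ takes the remaining mass. Set $v_y=D\sigma_y$ on the first group and $v_y=-\sigma_y$ elsewhere. Then

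$$Q(p,v)\le\gamma(D^2+D)/2.$$

As $\theta\to1$, the surviving labels of the two groups under $p^\pm$ have masses $2a$ and $b$. The mean of $v$ tends to $\pm(D-1)/2+O_R(\epsilon)$, so both groups lie at distance $(D+1)/2+O_R(\epsilon)$ from it. Hence

$$\liminf_{\theta\to1}Q(p^\pm,v)\ge\frac{(D+1)^3}{8\gamma}-O_R(\epsilon).$$

Now (17) gives $(D+1)^2/(4D)\le\gamma^2R+O_R(\epsilon)$, uniformly in $w$. The left side increases for $D\ge1$ and equals $R$ at $D=(\sqrt R+\sqrt{R-1})^2$. Letting $\lambda\to0$ and then $n\to\infty$ proves the upper bound.

*The matching construction.* Let $D=(\sqrt R+\sqrt{R-1})^2$ and $w(t)=1+(D-1)\min\{1,b/t\}$. The function $tw(t)$ is concave, so

$$Q_0(p,v)=\min_{c\in\mathbb R}\sum_yp_yw(p_y)(v_y-c)^2$$

is concave in $p$. Clearly $Q_0\le Q$.

Write $\mathbb E_p$ for the average over $y\sim p$, and put $\omega_y=w(p_y)\in[1,D]$ and $h=1/\mathbb E_p\omega^{-1}$. Since $\mathbb E_pu=0$, Cauchy–Schwarz gives

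$$(\mathbb E_p\,\omega u)^2=\big(\mathbb E_p(\omega-h)u\big)^2\le Q\;\mathbb E_p\frac{(\omega-h)^2}\omega=Q\,(\mathbb E_p\omega-h).$$

The Kantorovich inequality states that $\mathbb E_p\omega\cdot\mathbb E_p\omega^{-1}\le(D+1)^2/(4D)$, which here equals $R$. Therefore

$$Q_0=Q-\frac{(\mathbb E_p\,\omega u)^2}{\mathbb E_p\omega}\ge\frac Q{\mathbb E_p\omega\cdot\mathbb E_p\omega^{-1}}\ge\frac QR.$$

For any finite-valued $P\in\mathcal P_K$,

$$\mathbb E\,Q(P,v)\le R\,\mathbb E\,Q_0(P,v)\le R\,Q_0(\mathbb EP,v)\le R\,Q(\mathbb EP,v).$$

By Lemma 1(a), $R(w)\le R$. For each fixed $\lambda$, the ratio $w(b)/w(\lambda)$ tends to $D$ as $b\to0$. Thus $\Omega_R(\lambda)\ge D$ for every $\lambda$, which completes the proof. ∎
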